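# The quantum query complexity of fitting Gaussian mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many quantum queries to a dataset are needed to fit a Gaussian Mixture Model to total variation error $\epsilon$. Each step of Expectation-Maximization is a mean estimation, so its dependence on the precision can be improved quadratically. We show that this gain does not extend to the fitted model, whatever algorithm is used. For mixtures in dimension $d$ with a shared covariance matrix and a logarithmic number of components, the complexity is $d^2/\epsilon+d/\epsilon^2$ up to logarithms, against $d^2/\epsilon^2$ classically. Thus the covariance admits a quadratic speedup and the centroids admit none. When the $k$ covariances may differ by matrices of rank two, we obtain $d^2/\epsilon+kd/\epsilon^2$ for small $\epsilon$, tight in all three parameters. The main tool is a general lemma: for identifying one of many nearly uncorrelated distributions, quantum queries are no better than samples.

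## 1 Introduction

Fitting a Gaussian Mixture Model (GMM) is one of the basic tasks of unsupervised learning. We are given a dataset $V\in\mathbb R^{n\times d}$ whose rows $v_i$ are drawn independently from a mixture of $k$ Gaussians, and we want a model close to that mixture. The usual method is Expectation-Maximization (EM).

Kerenidis, Luongo and Prakash [KLP20] gave a quantum version of EM. One iteration with precision $\delta$ takes time polylogarithmic in $n$ and proportional to $\delta^{-3}$, and they anticipated that the dependence on the errors could be improved. For one iteration this is so. The updated parameters are ratios of averages over the rows, and quantum mean estimation [CHJ22] computes bounded averages at a cost proportional to $1/\delta$, where sampling pays $1/\delta^2$.

A guarantee for one iteration, however, says little about the final model. In this work we ask whether the quadratic gain survives: can a GMM be fitted to total variation error $\epsilon$ with $\mathrm{poly}(k,d)/\epsilon$ quantum queries? We allow any algorithm and unlimited computation between queries. The answer is no.

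**Result** (see Theorem 4.8). *There are constants $c,C>0$ such that, for $e^{-cd}\le\epsilon\le c$ and $k\ge C\ln(1/\epsilon)$, the number of quantum queries needed to fit a GMM satisfies the bounds below. The terms $kd/\epsilon^2$ in the lower bounds also assume $\epsilon^2\le 1/(dk^3)$.*

| Covariances | Lower bound | Upper bound |
|---|---|---|
| All equal (tied) | $\Omega(d^2/\epsilon+d/\epsilon^2)$ | $\widetilde O(d^2/\epsilon+kd/\epsilon^2)$ |
| Equal up to rank two | $\widetilde\Omega(d^2/\epsilon+kd/\epsilon^2)$ | $\widetilde O(d^2/\epsilon+kd/\epsilon^2)$ |
| Unrestricted (full) | $\widetilde\Omega(kd^2/\epsilon+kd/\epsilon^2)$ | $\widetilde O(kd^2/\epsilon^2)$, classical [ABH+20] |

The first row is tight up to logarithms when $k$ is polylogarithmic. The second is tight throughout its range.

We first compare this with the classical cost. For polylogarithmic $k$, tied mixtures need $\widetilde\Theta(d^2/\epsilon^2)$ samples [ABH+20]. Quantum queries therefore save a factor $\min(d,1/\epsilon)$, up to logarithms. The quantum cost is never below the $3/4$ power of the classical one, and it reaches that power at $\epsilon=1/d$.

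The obstruction is not bad conditioning, since all our hard instances have $\kappa(\Sigma)\le200$. Nor does it require a growing number of components. In the Supplementary Material we show that any bound of the form $F(k,d)\,\epsilon^{-2+\delta}$ must have $F(k,d)\ge d^{\delta k/24}$ for fixed $k$ and large $d$. The lower bounds also apply to likelihood maximization. By Pinsker's inequality, a model whose expected log-likelihood is within $\epsilon_\tau$ of the optimum has total variation error at most $\sqrt{\epsilon_\tau/2}$. In the range above, finding one takes $\Omega(d/\epsilon_\tau)$ queries.

Section 2 collects the tools and Section 3 defines the problem. Section 4 gives the algorithm, then the lower bounds, and finally the main theorem.

### 1.1 Related work

Quantum EM was proposed in [KLP20] and, with hard assignments, in [MAL20]. For $k$-means, Cornelissen, Doriguello, Luongo and Tang [CDLT23] obtained a linear dependence on the inverse precision and proved it optimal. These results concern a single iteration. The classical sample complexity of the whole task was determined, up to logarithms, by Ashtiani et al. [ABH+20].

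Two quantum results are closest to ours. Belovs [Bel19] showed that distinguishing *two* distributions always admits a quadratic speedup. Cornelissen, Hamoudi and Jerbi [CHJ22], extending work of Heinrich, showed that mean estimation admits no speedup while the number of queries is below the number of parameters, and a $1/\epsilon$ rate beyond that point. For mixtures, we find that the $1/\epsilon^2$ rate persists even when the number of queries exceeds every fixed power of the number of parameters.

Our hard distributions are of a known kind. Diakonikolas, Kane and Stewart [DKS17] hid a Gaussian quadrature along a random direction to prove statistical query lower bounds, using the correlation method of [FGR+17]. Bui [Bui26] uses such mixtures for classical estimation rates with a shared covariance. The periodic variant is the homogeneous continuous LWE distribution of [BRST21]. Small correlations have mainly served as evidence of computational hardness. Here they give an unconditional bound on quantum queries.

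The proof uses Zhandry's recording of queries [Zha19], in its form for product distributions [HM23]. Truncated likelihoods appear in classical memory lower bounds [Raz17, PGV+27]. To our knowledge, the new step is the use of a truncated likelihood ratio to convert the recorded state of one distribution into that of another (Lemma 4.4). The dimension count in Lemma 4.7 follows an idea of [FGGS99].

## 2 Preliminaries

We write $\phi(x;\mu,\Sigma)$ for the density of $\mathcal N(\mu,\Sigma)$, and $\phi$ for the standard Gaussian density. The total variation distance is $d_{TV}$. The Hellinger distance is $H(P,Q)=\|\sqrt p-\sqrt q\|_2$. Recall that $d_{TV}\le H$ and that $H^2$ is jointly convex. For positive definite matrices we put
$$d_F(\Sigma,\Sigma')=\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F,$$
which is invariant under linear changes of coordinates. The letters $c,C$ denote positive absolute constants, and $\epsilon$ is always smaller than a suitable such constant.

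**Definition 1** (Quantum access to a dataset). Let $v_1,\dots,v_n$ be independent samples from a distribution $P$ on a space $\mathcal X$. An algorithm acts on $\mathbb C^n\otimes\mathcal W$, with $\mathcal W$ finite-dimensional. Its $t$-th query is
$$\sum_{i=1}^n|i\rangle\langle i|\otimes O_t(v_i),$$
where $O_t$ is a measurable map, chosen by the algorithm, from $\mathcal X$ to the unitaries of $\mathcal W$. Between queries it applies unitaries independent of the data, and it ends with a projective measurement. Probabilities are taken over the data and the measurement.

A query can load a whole row in binary, its norm, or its amplitude encoding as in [KLP20, Definition 3]. It can be inverted or controlled. Statistics of the entire dataset are not free and must be obtained through queries. Rows can be read to any finite precision at no extra cost, so we ignore rounding in the algorithm.

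We will use the following results.

**Theorem 2.1** (Quantum mean estimation [CHJ22, Theorem 3.3]). *Let $Y:\mathcal X\to\mathbb R^D$ satisfy $\|Y\|\le1$. The average of $Y$ over a given set of rows can be estimated to Euclidean error $\delta$, with probability $0.99$, using $\widetilde O(\sqrt D/\delta)$ queries.*

**Theorem 2.2** (Hypothesis selection [DL01]). *Given distributions $P_1,\dots,P_N$ and $O(\epsilon^{-2}\log 2N)$ samples from $P$, one can select $a$ such that $d_{TV}(P,P_a)\le3\min_{a'}d_{TV}(P,P_{a'})+\epsilon$ with probability $0.99$.*

**Theorem 2.3** (Sample covariance [Ver18, Theorem 4.6.1]). *The empirical second moment matrix $S$ of $m\ge Cd$ samples from $\mathcal N(0,\Sigma)$ in $\mathbb R^d$ satisfies $\Sigma/2\preceq S\preceq2\Sigma$ with probability $0.99$.*

**Theorem 2.4** (Distance between Gaussians [DMR18, Theorem 1.1]). *The distance $d_{TV}(\mathcal N(\mu,\Sigma),\mathcal N(\mu,\Sigma'))$ lies between $1/100$ and $3/2$ times $\min\{1,d_F(\Sigma,\Sigma')\}$.*

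**Claim 2.5.** *If $N\le e^{\alpha^2d/4}$, there are $N$ unit vectors in $\mathbb R^d$ whose pairwise inner products are at most $\alpha$ in absolute value.*

*Proof.* Two random unit vectors violate the bound with probability at most $2e^{-\alpha^2d/2}$. Take a union bound over the pairs. ∎

We now recall how queries are recorded. Let $P$ have density $p$ with respect to a measure $\nu$, and put $\xi_P=\sqrt p$. Let $\mathcal K=\mathbb C{\perp}\oplus L^2(\nu)$, where $\perp$ is an additional unit vector. Define
$$C_P=I-(\xi_P-{\perp})(\xi_P-{\perp})^{\mathsf T},$$
where $\mathsf T$ denotes the bilinear pairing, without conjugation. This is the reflection that exchanges $\perp$ and $\xi_P$. We let $O_t$ act on $\mathcal W\otimes\mathcal K$ as multiplication by $O_t(x)$ on the $L^2$ part, and as the identity on the $\perp$ part.

The *recorded run* has $n$ additional registers $\mathcal K$, initially in the state $\perp^{\otimes n}$. On index $i$, its $t$-th query applies $C_PO_tC_P$ to $\mathcal W$ and the $i$-th register. We write $\Psi_t^P$ for its state after $t$ queries and the subsequent data-independent unitary.

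**Lemma 2.6** (Recording the queries; cf. [Zha19, HM23]). *For an algorithm with $T$ queries:*

1. *The recorded run has the same output distribution as the algorithm on data from $P$.*
2. *Each additional register of $\Psi^P_t$ is supported on the orthogonal complement of $\xi_P$.*
3. *Replacing $P$ by $Q$ changes the probability of any output event by at most $6T\,H(P,Q)$.*

*Proof.* Conjugate the recorded run by $C_P^{\otimes n}$. The additional registers now start in $\xi_P^{\otimes n}$, and each query applies $O_t(v_i)$ controlled on their contents. This is a purification of the original algorithm, which gives the first statement. These registers never acquire a $\perp$ component, which gives the second. Finally, $\|C_P-C_Q\|\le2\sqrt2\,H(P,Q)$, so $\|\Psi_T^P-\Psi_T^Q\|\le6T\,H(P,Q)$. ∎

## 3 Gaussian Mixture Models

A GMM with parameters $\gamma=(\theta,\boldsymbol\mu,\boldsymbol\Sigma)$ is the distribution $P_\gamma=\sum_{j=1}^k\theta_j\mathcal N(\mu_j,\Sigma_j)$. The $\theta_j\ge0$ are the mixing weights and the $\mu_j$ are the centroids. We assume that $\|\mu_j\|\le R$ and that every $\Sigma_j$ has its spectrum in $[1/R,R]$, for a known $R\ge k/\epsilon$. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides factors polylogarithmic in $k,d,R$ and $1/\epsilon$. This is the only way in which $R$ enters our bounds.

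Let $\mathcal G_r$ be the class of these mixtures with $\operatorname{rank}(\Sigma_j-\Sigma_l)\le r$ for all $j,l$. Thus $\mathcal G_0$ is the tied model and $\mathcal G_d$ is the full model.

**Definition 2** (Fitting a GMM). An algorithm fits $\mathcal G_r$ with error $\epsilon$ if, on data from any $P\in\mathcal G_r$, it outputs with probability at least $2/3$ a distribution $\overline P$ such that $d_{TV}(P,\overline P)\le\epsilon$. We write $Q_r=Q_r(k,d,\epsilon)$ for the least number of queries of such an algorithm, over all dataset sizes $n$.

The lower bounds do not require $\overline P$ to be a mixture. Our algorithm does output a mixture of $k$ Gaussians.

## 4 Quantum fitting of a GMM

### 4.1 Algorithm and analysis

Put $b=k(r+1)$. The second moment matrix of a mixture in $\mathcal G_r$ equals $\Sigma_1$ up to a matrix of rank $b$. Once this matrix has been estimated quantumly, only $O(bd)$ parameters remain, and they can be fitted from samples. To control distant components we damp the moments with a Gaussian weight, which preserves the form of the mixture.

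> **Algorithm 1: Fitting a GMM in $\mathcal G_r$**
>
> **Require:** Quantum access to the dataset and an error $\epsilon$. Each step uses fresh rows.
>
> **Ensure:** A GMM within total variation distance $\epsilon$ of $P$.
>
> **Step 1.** Read $m=Cd$ rows and form $S=\frac1m\sum_i v_iv_i^{\mathsf T}$. Pass to the coordinates $x=S^{-1/2}v$ (Lemma 4.1).
>
> **Step 2.** With $\chi(x)=e^{-\|x\|^2/(2m)}$, compute an estimate $\overline M$ of $M=\mathbb E[\chi(x)xx^{\mathsf T}]/\mathbb E[\chi(x)]$ (Lemma 4.2).
>
> **Step 3.** Build a net of the mixtures compatible with $\overline M$, and return the one chosen by hypothesis selection (Lemma 4.3).

**Lemma 4.1** (Preconditioning). *With probability at least $0.95$, the following hold in the new coordinates. All but at most $2b$ eigenvalues of $\Sigma_1$ lie in $[1/2,2]$, and $\Pr_{x\sim P}[\|x\|^2\le m]\ge1/2$.*

*Proof.* Let $U$ be the space of vectors $y$ with $y^{\mathsf T}\mu_j=0$ and $(\Sigma_j-\Sigma_1)y=0$ for all $j$. It has codimension at most $b$. All components have the same projection onto $U$, a centered Gaussian. By Theorem 2.3, with probability $0.99$ the quadratic forms $S$ and $\Sigma_1$ agree on $U$ within a factor $2$. The Courant–Fischer theorem gives the first statement.

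For the second, add an independent row $v_{m+1}$. The $m+1$ numbers $v_i^{\mathsf T}(\sum_lv_lv_l^{\mathsf T})^{-1}v_i$ are exchangeable and sum to $d$. The last one equals $z/(1+z)$, where $z=\|S^{-1/2}v_{m+1}\|^2/m$. Hence $\Pr[z>1]\le2d/m$. By Markov's inequality, the conditional probability of $z>1$ given $S$ exceeds $1/2$ with probability at most $4d/m\le0.04$. ∎

In the next two lemmas we condition on this event.

**Lemma 4.2** (Estimating the second moments). *For any constant $c>0$, we can compute with probability $0.98$ a symmetric $\overline M$ such that $\|\overline M-M\|_F\le c\epsilon$, using $\widetilde O(d^2/\epsilon)$ queries.*

*Proof.* Let $Y(x)=\chi(x)\,(1,xx^{\mathsf T}/m)\in\mathbb R^{1+d^2}$. With $z=\|x\|^2/m$ we have $\|Y\|^2=e^{-z}(1+z^2)\le1$. By Chebyshev's inequality, the average of $Y$ over $\lceil100/\delta^2\rceil$ rows is within $\delta$ of $\mathbb EY$ with probability $0.99$. Theorem 2.1 estimates this average to error $\delta$ with $\widetilde O(d/\delta)$ queries.

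By Lemma 4.1, $\mathbb E\chi\ge e^{-1/2}/2$. Taking the ratio and symmetrizing therefore gives $M$ with Frobenius error $O(m\delta)$. We choose $\delta$ to be a small multiple of $\epsilon/m$. ∎

**Lemma 4.3** (Fitting the remaining parameters). *Given $\overline M$ as in Lemma 4.2, with $c$ small enough, $\widetilde O(bd/\epsilon^2)$ samples suffice to output a mixture within distance $\epsilon$ of $P$, with probability $0.99$.*

*Proof.* Put $F(\Sigma)=(\Sigma^{-1}+I/m)^{-1}$. The identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ shows that $F$ preserves the rank of differences. Multiplying $P$ by $\chi$ and normalizing gives a mixture of $k$ Gaussians with covariances $F(\Sigma_j)$. Its second moment matrix is $M$, so
$$\operatorname{rank}(M-F(\Sigma_1))\le kr+k=b.$$

Let $\mathcal F$ consist of the mixtures of $k$ Gaussians whose covariances $\Sigma'_j$ satisfy
$$\operatorname{rank}(F(\Sigma_1')-\overline M)\le5b,\qquad\operatorname{rank}(\Sigma_j'-\Sigma_1')\le3r,$$
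and which, in the original coordinates, have centroids of norm at most $R$ and spectra in $[1/(2R),2R]$. The algorithm knows this family.

We first show that $\mathcal F$ contains a mixture close to $P$. Let $E=\overline M-M$, and let $\Pi$ be the spectral projector of $\Sigma_1$ for $[1/2,2]$. Define
$$\Sigma_1'=F^{-1}\big(F(\Sigma_1)+\Pi E\Pi\big).$$
This changes $\Sigma_1$ only on the range of $\Pi$. There, both $F(\Sigma_1)$ and its perturbation have spectrum in $[1/4,3]$, where $F^{-1}$ is $O(1)$-Lipschitz in Frobenius norm. Hence $d_F(\Sigma_1,\Sigma_1')=O(c\epsilon)$. Since $\operatorname{rank}(E-\Pi E\Pi)\le4b$, the first rank condition holds.

To define the other covariances, use coordinates in which $\Sigma_1=I$ and $\Sigma_1'=I+E'$. Let $\Pi_j$ project onto $\ker(\Sigma_j-I)$, and put $\Sigma_j'=\Sigma_j+\Pi_jE'\Pi_j$. Then $d_F(\Sigma_j,\Sigma_j')\le\|E'\|_F=O(c\epsilon)$, and
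$$\Sigma_j'-\Sigma_1'=(\Sigma_j-I)+(\Pi_jE'\Pi_j-E')$$
has rank at most $3r$. Keeping the weights and centroids of $P$, we obtain a member of $\mathcal F$. By Theorem 2.4 it is within $\epsilon/10$ of $P$.

Next we bound the size of a net. Fix one member of $\mathcal F$, with first covariance $\Sigma_*$. For every other member, $\operatorname{rank}(\Sigma_1'-\Sigma_*)\le10b$. In the original coordinates, write $\Sigma_1'-\Sigma_*$ and each $\Sigma_j'-\Sigma_1'$ as a sum of terms $\pm yy^{\mathsf T}$ with $\|y\|^2\le2R$. Together with the weights and centroids, this describes the mixture by $O(b)$ signs and $O(bd)$ real numbers of size $O(R)$.

Suppose two members have the same signs and their numbers agree within $(\epsilon/(kdR))^C$. Then they are within distance $\epsilon/10$, by Theorem 2.4 for the covariances and Pinsker's inequality for the centroids. So $\mathcal F$ has an $\epsilon/10$-net of cardinality $\exp(O(bd\log(kdR/\epsilon)))$. Theorem 2.2, with accuracy $\epsilon/4$, selects a mixture at distance at most $3\epsilon/5+\epsilon/4<\epsilon$ from $P$. ∎

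### 4.2 Lower bounds

#### 4.2.1 Nearly uncorrelated distributions

Suppose that $N$ distributions differ from a reference distribution by a relative amount at most $\tau$. Classically, Fano's inequality shows that identifying one of them takes $\Omega(\tau^{-2}\ln N)$ samples. For quantum queries, the hybrid argument of Lemma 2.6 gives only $\Omega(1/\tau)$. We recover the classical bound when the perturbations are nearly orthogonal.

**Lemma 4.4** (Identifying one of many distributions). *Let $P_a=(1+g_a)P_0$, for $a\in[N]$, be probability distributions such that $|g_a|\le\tau\le1/5$ and $|\int g_ag_{a'}\,dP_0|\le\lambda$ for $a\ne a'$. Suppose that*
$$1\le T\le\frac1{100}\min\left\{\frac{\ln N}{\tau^2},\ \lambda^{-1/6},\ N^{1/16}\right\}.$$
*If $a$ is uniform and the data come from $P_a$, an algorithm with $T$ queries outputs $a$ with probability at most $1/100$.*

*Proof.* We use Lemma 2.6 with $\nu=P_0$, so that $\xi_0=\mathbf 1$ and $\xi_a=\sqrt{1+g_a}$. Write $C_a$ and $\Psi_t^a$ for the reflection and the states of $P_a$, and put $\Psi_t=\Psi_t^0$. The plan is to show that $\Psi^a_t$ is close to $\Psi_t$ multiplied by the square root of a truncated likelihood ratio.

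A vector of $\mathcal K^{\otimes n}$ is a function of a record $D\in(\mathcal X\cup\{\perp\})^n$. Put $g_a(\perp)=0$ and define
$$L_a(D)=\prod_{i=1}^n(1+g_a(D_i)),\qquad W_s(L)=\frac{L}{1+e^{-s}L},\qquad Z_t(s)=\mathbb E_a\langle\Psi_t,W_s(L_a)\Psi_t\rangle .$$
We have $W_s\le e^s$ and $\partial_sW_s=e^{-s}W_s^2$. The logarithmic derivative in $s$ of the last expression is $2e^{-s}W_s-1\in[-1,1]$. Therefore
$$Z_t'(s')\ge e^{-|s-s'|}Z_t'(s)\ge0.\tag{1}$$

Set
$$\ell=\tfrac18\ln N,\qquad\beta=(N^{-1/2}+4\lambda)^{1/2},\qquad\Delta=e^{-\ell}+8\beta T,\qquad\sigma=12\tau^2.$$
With $y=1/(100T)$, the assumption on $T$ gives
$$e^{-\ell}\le y^2,\qquad\beta\le3y^3,\qquad\Delta\le2y^2,\qquad T\sigma\le\ell,\qquad\ell\ge1.\tag{2}$$

*The effect of one query.* Fix $t<T$ and $s\le4\ell$, and assume for now that $Z_t(s)\le2$. Let $O=O_{t+1}$. Split $\Psi_t$ into slices $\psi\in\mathcal W\otimes\mathcal K$, by fixing the query index $i$ and all entries of the record other than the $i$-th. The query acts on each slice separately. We write $\mathsf S[\cdot]$ for the sum over $i$, the integral over the other entries, and the average over $a$. In particular $\mathsf S[\|\psi\|^2]=1$.

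By Lemma 2.6, a slice has the form $\psi=\alpha\otimes{\perp}+f$, where $f$ is a $\mathcal W$-valued function of mean zero. Then $C_0\psi$ is the function $\alpha+f$. After the query the slice is $\alpha'\otimes{\perp}+f'$, where $f'$ has mean zero and
$$\alpha'+f'(x)=O(x)(\alpha+f(x)).\tag{3}$$

For a given slice and hypothesis $a$, let $w=w_a$ be the value of $W_s(L_a)$ when $D_i=\perp$. Put $\zeta=e^{-s}w\in[0,1]$ and $g=g_a$. When $D_i=x$, direct substitution gives
$$W_s(L_a)=w\,\frac{1+g(x)}{1+\zeta g(x)}.\tag{4}$$
The fraction is at least $4/5$. Since $\partial_sW_s=e^{-s}W_s^2$, it follows that
$$\mathsf S[w\|\psi\|^2]\le2Z_t(s)\le4,\qquad\mathsf S[w\zeta\|\psi\|^2]\le2Z_t'(s).\tag{5}$$

We now use the correlations. The operator $\frac1N\sum_aw_a\,g_ag_a^{\mathsf T}$ has the same norm as the matrix with entries $\frac1N\sqrt{w_aw_{a'}}\int g_ag_{a'}\,dP_0$. The diagonal part of this matrix has norm at most $e^s/N\le N^{-1/2}$. The off-diagonal part has Frobenius norm at most $\lambda\,\mathbb E_aw_a$. Write $(g,f)=\int gf\,dP_0\in\mathcal W$. The functions $f,f'$ do not depend on $a$ and have norm at most $\|\psi\|$, so (5) gives
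$$\mathsf S[w\|(g,f)\|^2]\le\beta^2,\qquad\mathsf S[w\|(g,f')\|^2]\le\beta^2.\tag{6}$$

*The truncation is rarely active.* Data-independent unitaries commute with $W_s(L_a)$, and the query preserves the norm of each slice. By (4), a slice therefore contributes
$$\int h(x)\big(\|f'(x)\|^2-\|f(x)\|^2\big)\,dP_0(x)$$
to $Z_{t+1}(s)-Z_t(s)$, where
$$h=\frac{w(1-\zeta)g}{1+\zeta g}=w(1-\zeta)g-\frac{w\zeta(1-\zeta)g^2}{1+\zeta g}.$$
The second term of $h$ contributes at most $\frac52\tau^2w\zeta\|\psi\|^2$ in absolute value. For the first term, (3) gives $\|\alpha'+f'(x)\|=\|\alpha+f(x)\|$ pointwise. As $g$ has mean zero,
$$\int g(x)\big(\|f'(x)\|^2-\|f(x)\|^2\big)\,dP_0(x)=2\operatorname{Re}\langle\alpha,(g,f)\rangle-2\operatorname{Re}\langle\alpha',(g,f')\rangle .$$
Applying Cauchy–Schwarz with (5) and (6), we obtain
$$|Z_{t+1}(s)-Z_t(s)|\le6\tau^2Z_t'(s)+8\beta .$$
Since $e^{-\sigma}\ge1/2$, inequality (1) shows that both $Z_t(s+\sigma)-Z_t(s)$ and $Z_t(s)-Z_t(s-\sigma)$ are at least $6\tau^2Z_t'(s)$. Hence
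$$Z_t(s-\sigma)-8\beta\ \le\ Z_{t+1}(s)\ \le\ Z_t(s+\sigma)+8\beta.\tag{7}$$
In this sense a quantum query moves the log-likelihood by only $O(\tau^2)$.

Initially $Z_0(s)=1/(1+e^{-s})$. Induction on $t$, using (7), gives
$$|Z_t(s)-1|\le e^{-\ell}+8\beta t\qquad\text{for }\ell+t\sigma\le s\le4\ell-t\sigma .$$
At each step the induction hypothesis also supplies the assumption $Z_t(s)\le2$. By (2), we get $|Z_t-1|\le\Delta$ on $[2\ell,3\ell]$ for all $t\le T$. From now on we fix $s=2\ell$. By (1),
$$Z_t'(s)\le e\,\big(Z_t(s+1)-Z_t(s)\big)\le6\Delta.\tag{8}$$

*Comparing the two runs.* Let $\Gamma_a$ be multiplication by $\sqrt{W_s(L_a)}$. On a slice it acts as $\sqrt w\,J'$, where $J'$ is multiplication by $\sqrt{(1+g)/(1+\zeta g)}$. Let $J$ be multiplication by $\sqrt{1+g}$. Both operators fix $\perp$, and $\|J-J'\|\le\tau\zeta$.

We have $J(\mathbf 1-{\perp})=\xi_a-{\perp}$ and $J(\xi_a-{\perp})=\mathbf 1-{\perp}+g$. These two relations give the exact identity
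$$E:=C_aJ-JC_0=-(\xi_a-{\perp})\,g^{\mathsf T}.$$
Since $J$ commutes with $O$,
$$C_aOC_aJ-JC_0OC_0=C_aOE+EOC_0 .$$
Moreover $\|E\psi\|=\sqrt2\,\|(g,f)\|$, and by (3), $\|EOC_0\psi\|=\sqrt2\,\|(g,f')\|$. Therefore
$$\big\|(C_aOC_a\Gamma_a-\Gamma_aC_0OC_0)\psi\big\|\le\sqrt w\,\Big(\sqrt2\,\|(g,f)\|+\sqrt2\,\|(g,f')\|+2\tau\zeta\|\psi\|\Big).$$
By (5), (6), (8) and $\zeta^2\le\zeta$, the $L^2$ norm of the right side with respect to $\mathsf S$ is at most
$$2\sqrt2\,\beta+2\tau\sqrt{12\Delta}\le3\beta+2\sqrt\Delta .$$
The operator $\Gamma_a$ commutes with the data-independent unitaries, and initially $\|\Psi_0^a-\Gamma_a\Psi_0\|\le e^{-s}$. Summing the errors over the queries and using (2),
$$\big(\mathbb E_a\|\Psi_T^a-\Gamma_a\Psi_T\|^2\big)^{1/2}\le y^4+T(9y^3+3y)\le0.04 .$$

Finally, let $\Pi_a$ be the projector for the output $a$. It commutes with $\Gamma_a$, so
$$\mathbb E_a\|\Pi_a\Gamma_a\Psi_T\|^2\le e^s\,\mathbb E_a\|\Pi_a\Psi_T\|^2\le N^{-3/4}.$$
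The success probability is thus at most $(0.04+N^{-3/8})^2\le1/100$. ∎

#### 4.2.2 The cost of the centroids

To apply Lemma 4.4 we need mixtures that differ from a standard Gaussian by a small oscillation of high frequency. Equally spaced centroids on a line have this property.

**Lemma 4.5** (A periodic mixture). *Let $q>0$ be small, and define $\omega>0$ by $q=e^{-\omega^2/398}$. For every unit vector $u$ there is a tied mixture $A_u$ such that*
$$H\big(A_u,\ (1+2q\sin(\omega\,u\cdot x))\,\phi\big)=O(q^4).$$
*It has $O(\ln(1/q))$ components, centroids of norm at most $5\sqrt{\ln(1/q)}$, and covariance $I-\frac{199}{200}uu^{\mathsf T}$.*

*Proof.* We take $A_u$ to be standard Gaussian on the orthogonal complement of $u$, so it is enough to work in one dimension. Put $\rho=199/200$, $\Lambda=2\pi\rho/\omega$ and $z_j=\Lambda(j+1/4)$. We have
$$\phi(z;0,\rho)\,\phi(x;z,1-\rho)=\phi(x)\,\phi(z;\rho x,\rho(1-\rho)).$$
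Poisson summation then gives
$$\sum_{j\in\mathbb Z}\Lambda\,\phi(z_j;0,\rho)\,\phi(x;z_j,1-\rho)=\phi(x)\Big(1+2\sum_{l\ge1}q^{l^2}\cos\big(l(\omega x-\pi/2)\big)\Big).$$
The right side is $\phi(x)(1+2q\sin\omega x+O(q^4))$, uniformly in $x$.

Keep the $O(\ln(1/q))$ terms with $|z_j|\le5\sqrt{\ln(1/q)}$. Since $\Lambda\le\sqrt{\ln(1/q)}$, a Gaussian tail bound shows that the discarded weight is at most $2q^8$. Discarding it changes the square root of the density by $O(q^4)$ in $L^2$. The remaining mass is $1+O(q^4)$, so normalizing costs another $O(q^4)$. ∎

**Lemma 4.6** (Lower bound from the centroids). *Let $K\ge1$ be an integer. Suppose that $\epsilon\ge e^{-cd}$, $\epsilon^2dK^3\le1$ and $k\ge CK\ln(1/\epsilon)$. Then $Q_2=\Omega(Kd/\epsilon^2)$. For $K=1$, the same bound holds for $Q_0$.*

*Proof.* Put $\tau=32\epsilon/\sqrt K$ and $q=K\tau/2$, and take $\omega$ from Lemma 4.5. Since $K\le\epsilon^{-2/3}$ and $\epsilon$ is small,
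$$\epsilon\le q\le\sqrt\epsilon/2,\qquad e^{-\omega^2/8}\le q^{48}\le\epsilon^{24}.$$
Let $N=\lfloor e^{d/80000}\rfloor$. For small $c$ we have $N\ge\epsilon^{-64}\ge K$. By Claim 2.5 there are disjoint sets $U_1,\dots,U_K$ of $N$ unit vectors each, such that any two of these $KN$ vectors have inner product at most $1/100$ in absolute value.

Consider integers $n_u$, indexed by these vectors and not all zero, with $\sum_u|n_u|\le50$. Taking the inner product with a vector $u$ for which $n_u\ne0$ shows that $\|\sum_un_uu\|\ge1/2$. Hence
$$\Big|\,\mathbb E_{x\sim\phi}\exp\Big(i\omega\sum_un_u\,u\cdot x\Big)\Big|\le\epsilon^{24}.\tag{9}$$

Write $s_u(x)=\sin(\omega\,u\cdot x)$. For $\mathbf u\in U_1\times\dots\times U_K$, define
$$A_{\mathbf u}=\frac1K\sum_{l=1}^KA_{u_l},\qquad P_{\mathbf u}=\Big(1+\tau\sum_{l=1}^Ks_{u_l}\Big)\phi .$$
The mixture $A_{\mathbf u}$ belongs to $\mathcal G_2$, and to $\mathcal G_0$ if $K=1$. By convexity, $H(A_{\mathbf u},P_{\mathbf u})=O(q^4)\le\epsilon$.

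Suppose an algorithm fits these mixtures with $T\le c_1Kd/\epsilon^2$ queries, where $c_1$ is a small constant. Then $Tq^4\le16^4c_1$. By Lemma 2.6, on data from $P_{\mathbf u}$ the output is within $2\epsilon$ of $P_{\mathbf u}$ with probability at least $0.6$. Let $P_{\overline{\mathbf u}}$ be the member of the family nearest to the output. On that event, $d_{TV}(P_{\mathbf u},P_{\overline{\mathbf u}})\le4\epsilon$.

We claim that $\overline{\mathbf u}$ then agrees with $\mathbf u$ in most positions. If they differ in $h\ge1$ positions, then $P_{\mathbf u}-P_{\overline{\mathbf u}}=\tau f\phi$, where $f$ is a signed sum of $2h$ distinct functions $s_u$. Expand $f^2$ and $f^4$ into exponentials. The terms in which all $n_u$ vanish give the moments of a sum of sines with independent uniform phases, namely $h$ and at most $3h^2$. By (9), the other terms contribute at most $(2K)^4\epsilon^{24}\le0.01$. Hölder's inequality gives
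$$\mathbb E_\phi|f|\ge\frac{(\mathbb E_\phi f^2)^{3/2}}{(\mathbb E_\phi f^4)^{1/2}}\ge\frac{\sqrt h}2 .$$
Thus $4\epsilon\ge\tau\sqrt h/4$, which means $h\le K/4$.

Take $\mathbf u$ uniformly at random. By averaging, there are a position $l$ and fixed values of the other positions such that the algorithm recovers a uniform $u_l\in U_l$ with probability at least $0.6\cdot0.75=0.45$. Put
$$G=\tau\sum_{l'\ne l}s_{u_{l'}},\qquad P_0=(1+G)\phi,\qquad g_u=\frac{\tau s_u}{1+G}\quad(u\in U_l).$$
The $N$ candidate distributions are $(1+g_u)P_0$. We have $|G|\le2q\le\sqrt\epsilon$ and $|g_u|\le2\tau$. For distinct $u,u'\in U_l$,
$$\int g_ug_{u'}\,dP_0=\tau^2\sum_{j=0}^{47}\mathbb E_\phi\big[s_us_{u'}(-G)^j\big]+\tau^2\,\mathbb E_\phi\Big[\frac{s_us_{u'}G^{48}}{1+G}\Big].$$
The function $s_us_{u'}G^j$ is a combination of exponentials whose coefficients have absolute sum at most $(2q)^j$. Each exponential has $n_u=\pm1$, so (9) applies to it. The last expectation is at most $2\epsilon^{24}$ in absolute value. The correlation is therefore at most $4\tau^2\epsilon^{24}\le\epsilon^{24}$ in absolute value.

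We apply Lemma 4.4 with $\lambda=\epsilon^{24}$ and with $2\tau$ in place of $\tau$. We have $\ln N/(2\tau)^2=\Omega(Kd/\epsilon^2)$. Also $T\le c_1\epsilon^{-4}$, while $\lambda^{-1/6}$ and $N^{1/16}$ are at least $\epsilon^{-4}$. For small $c_1$ the lemma bounds the recovery probability by $1/100$, a contradiction. ∎

#### 4.2.3 The cost of the covariances

The remaining term comes from a different argument. The recorded state is an analytic function of the covariances, so with few queries it stays close to a subspace of small dimension.

**Lemma 4.7** (Lower bound from the covariances). *For all $k,d\ge1$, we have $Q_d=\Omega(kd^2/\epsilon)$ and $Q_0=\Omega(d^2/\epsilon)$.*

*Proof.* We prove the first bound. The second is its case $k=1$, since a single Gaussian is a tied mixture.

Let $p=kd(d+1)/2$. For a tuple $B=(B_1,\dots,B_k)$ of symmetric matrices, put $|B|=\max_j\|B_j\|_F$. For real $B$ with $|B|<1/2$, consider
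$$P_B=\frac1k\sum_{j=1}^k\mathcal N\big(\mu_j,(I+B_j)^{-1}\big),\qquad\mu_j=(j/\epsilon)\,e_1 .$$
We may give the algorithm the label $j$ of each row together with $y=v-\mu_j$. The square root of the density of $(j,y)$ is
$$\xi_B(j,y)=k^{-1/2}(2\pi)^{-d/4}\exp\Big(\tfrac14\operatorname{tr}\log(I+B_j)-\tfrac14y^{\mathsf T}(I+B_j)y\Big).$$

This formula extends to complex symmetric $B$ with $|B|<1/2$. In that domain $|\operatorname{tr}\log(I+B_j)-\operatorname{tr}B_j|\le1/4$, and the same holds for $\operatorname{Re}B_j$. So
$$\|\xi_B\|^2=\frac1k\sum_j\exp\Big(\tfrac12\operatorname{Re}\operatorname{tr}\log(I+B_j)-\tfrac12\operatorname{tr}\log(I+\operatorname{Re}B_j)\Big)\le e^{1/4}.$$
Thus $B\mapsto\xi_B$ is a bounded holomorphic map into $L^2$. The Schwarz lemma gives $\|\xi_B-\xi_0\|\le6|B|$. The operator $C_B=I-(\xi_B-{\perp})(\xi_B-{\perp})^{\mathsf T}$ is then holomorphic in $B$, with $\|C_B\|\le1+36|B|$. Hence the final recorded state $\Psi_B$ of an algorithm with $T$ queries is holomorphic, and $\|\Psi_B\|\le e^{72T|B|}$.

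Let $\varrho=C_2\epsilon\le1/5$, with $C_2$ a large constant, and suppose that $210T\varrho\le p$. For $|B|\le\varrho$, apply Cauchy's estimate to $z\mapsto\Psi_{zB}$ on $|z|=2$. The homogeneous part of degree $l$ has norm at most $2^{-l}e^{144T\varrho}\le2^{p-l}$. So $\Psi_B$ is within $1/16$ of the span $\mathcal S$ of the Taylor coefficients of degree at most $p+4$. There are $p$ variables, so $\dim\mathcal S\le\binom{2p+4}{p}\le2^{2p+4}$.

Draw a real $B$ uniformly from $\{|B|\le\varrho\}$. For a measurement outcome $o$, let $\mathcal B_o$ be the set of $B$ for which the corresponding output is within $\epsilon$ of $P_B$. If $B,B'\in\mathcal B_o$, then $d_{TV}(P_B,P_{B'})\le2\epsilon$. The first coordinate of a row determines its label except with probability $\epsilon$, by Chebyshev's inequality. So the labelled distributions are within $4\epsilon$ of each other. Theorem 2.4 gives
$$\frac1k\sum_j\|B_j-B_j'\|_F\le800\epsilon .$$
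At least half of these differences are at most $1600\epsilon$. Consequently every $\mathcal B_o$ has probability at most $\pi_0=2^k(1600/C_2)^{p/2}$.

Let $\Pi_o$ be the projector of the outcome $o$, and let $\Pi_{\mathcal S}$ project onto $\mathcal S$. We have $\|\Pi_o\Pi_{\mathcal S}\Psi_B\|^2\le\operatorname{tr}(\Pi_o\Pi_{\mathcal S})$, and these traces sum to $\dim\mathcal S$. The square root of the success probability is therefore
$$\Big(\mathbb E_B\sum_o\mathbf 1_{B\in\mathcal B_o}\|\Pi_o\Psi_B\|^2\Big)^{1/2}\le\frac1{16}+\sqrt{\pi_0\dim\mathcal S}.$$
As $k\le p$, this is below $1/2$ for a large absolute constant $C_2$. A successful algorithm must have $T>p/(210C_2\epsilon)$. ∎

### 4.3 The query complexity of fitting a GMM

We can now assemble the lemmas into the main theorem.

**Theorem 4.8** (Quantum query complexity of GMM). *There are constants $c,C>0$ such that the following hold for $\epsilon\le c$.*

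1. *For all $k,d,r$,*
$$Q_r=\widetilde O\left(\frac{d^2}{\epsilon}+\frac{k(r+1)d}{\epsilon^2}\right),$$
*and a dataset of $\widetilde O((d^2+k(r+1)d)/\epsilon^2)$ rows suffices.*

2. *If $\epsilon\ge e^{-cd}$ and $k\ge C\ln(1/\epsilon)$, then*
$$Q_0=\Omega\left(\frac{d^2}{\epsilon}+\frac d{\epsilon^2}\right).$$

3. *If in addition $\epsilon^2\le1/(dk^3)$, then*
$$Q_2=\Omega\left(\frac{d^2}{\epsilon}+\frac{kd}{\epsilon^2\ln(1/\epsilon)}\right),\qquad Q_d=\Omega\left(\frac{kd^2}{\epsilon}+\frac{kd}{\epsilon^2\ln(1/\epsilon)}\right).$$

*Proof.* The first statement follows from Lemmas 4.1, 4.2 and 4.3, whose failure probabilities sum to less than $1/3$.

For the second, Lemma 4.7 gives the term $d^2/\epsilon$, which dominates when $\epsilon^2d>1$. Otherwise Lemma 4.6 applies with $K=1$.

For the third, apply Lemma 4.6 with $K=\lfloor k/(C\ln(1/\epsilon))\rfloor$. Combine it with Lemma 4.7 and the inequalities $Q_0\le Q_2\le Q_d$. ∎

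## 5 Conclusions

Quantum access to a dataset speeds up every step of EM, and it lets us fit a single Gaussian with $\widetilde\Theta(d^2/\epsilon)$ queries. It does not give a quadratic speedup for fitting a mixture. The centroids can lie along a direction that no small set of averages reveals, and finding that direction takes as many quantum queries as classical samples. Any guarantee of the form $\mathrm{poly}(k,d)/\epsilon$ for the model returned by quantum EM must therefore rest on further assumptions, such as separated components or a good initialization.

Three questions remain open. For full covariances, we have only placed the coefficient of $1/\epsilon^2$ between $kd$ and $kd^2$. For tied covariances and large $k$, it lies between $d$ and $kd$. Finally, Algorithm 1 is efficient in queries but not in time, because its last step searches an exponentially large net.

## A Supplementary Material

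### A.1 A constant number of components

The mixtures of Lemma 4.5 have logarithmically many components with very unequal weights, whereas the analysis of [KLP20] assumes comparable weights. We show that the $1/\epsilon^2$ rate also appears for fixed $k$, using the quadrature mixtures of [DKS17]. Their weights depend only on $k$, and the condition number of their covariance tends to $1$.

**Theorem A.1** (Fixed $k$). *Fix $k\ge2$. For all sufficiently large $d$ and $\epsilon=d^{-k/24}$, we have $Q_0>\epsilon^{-2}$. In particular, if $Q_0\le F(k,d)\,\epsilon^{-2+\delta}$ for all small $\epsilon$, then $F(k,d)\ge d^{\delta k/24}$ for large $d$.*

*Proof.* Constants in this proof may depend on $k$. Let $z_j$ and $\theta_j$ be the nodes and weights of the $k$-point Gauss–Hermite rule for $\mathcal N(0,1)$. Let $h_l$ be the orthonormal Hermite polynomials. Choose $t>0$ with $t^{2k}=C_k\epsilon$, for a large constant $C_k$. For a unit vector $u$, put
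$$A_u=\sum_{j=1}^k\theta_j\,\mathcal N(tz_ju,\ I-t^2uu^{\mathsf T}).$$
By Mehler's formula, $A_u=(1+g(u\cdot x))\phi$, where
$$g=\sum_{l\ge1}t^la_lh_l,\qquad a_l=\sum_j\theta_jh_l(z_j).$$
The rule is exact up to degree $2k-1$, so $a_l=0$ for $1\le l<2k$. It is not exact on $h_k^2$, so $a_{2k}\ne0$. Cramér's inequality $|h_l(z)|\le2e^{z^2/4}$ shows that the $a_l$ are bounded.

By Claim 2.5, there are $N=\lceil e^{\sqrt d}\rceil$ unit vectors with pairwise inner products at most $\alpha=3d^{-1/4}$ in absolute value. For two of them,
$$2\,d_{TV}(A_u,A_{u'})\ge|a_{2k}|\,t^{2k}\,\mathbb E_\phi\big|h_{2k}(u\cdot x)-h_{2k}(u'\cdot x)\big|-O(t^{2k+1}).$$
The expectation is a positive continuous function of $u\cdot u'\in[-1/2,1/2]$. For large $C_k$ and large $d$, the distance therefore exceeds $2\epsilon$. So an algorithm that fits $A_u$ identifies $u$.

To apply Lemma 4.4 we replace $g$ by a bounded function $\widetilde g$. Keep the terms of $g$ with $l<14k$, set the result to zero outside $|x|\le\ln(1/t)$, and subtract its mean. Gaussian tail bounds give
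$$\|g-\widetilde g\|_{L^2(\phi)}=O(t^{14k})=O(\epsilon^7),\qquad\tau:=\|\widetilde g\|_\infty=O\big(\epsilon\ln^{2k}(1/\epsilon)\big).$$
Hence $P_u=(1+\widetilde g(u\cdot x))\phi$ is a distribution with $H(A_u,P_u)=O(\epsilon^7)$.

Let $\widetilde a_l$ be the Hermite coefficients of $\widetilde g$. Those with $l<2k$ have squared sum $O(\epsilon^{14})$, and the others have squared sum $O(\epsilon^2)$. Since $\alpha^{2k}=O(\epsilon^{12})$,
$$\big|\mathbb E_\phi[\widetilde g(u\cdot x)\,\widetilde g(u'\cdot x)]\big|=\Big|\sum_l\widetilde a_l^{\,2}(u\cdot u')^l\Big|\le\lambda,\qquad\lambda=O(\epsilon^{14}).$$

As $d\to\infty$, each of $\ln N/\tau^2$, $\lambda^{-1/6}$ and $N^{1/16}$ grows faster than $\epsilon^{-2}$. By Lemma 4.4, an algorithm with at most $\epsilon^{-2}$ queries identifies a uniform $u$ from $P_u$ with probability at most $1/100$. By Lemma 2.6, its success probability on $A_u$ is at most $1/100+O(\epsilon^5)<2/3$. ∎
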